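# A Short Proof of the Regret Bound for Feel-Good Thompson Sampling with Approximate Posteriors

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider contextual bandits played by smoothed Feel-Good Thompson sampling, when the posterior is sampled only approximately. The main theorem of (Huix, Zhang, and Durmus 2023) bounds the regret of this method in terms of a log-partition function and the total variation errors of the sampler. Its proof rests on nine lemmas. We give a direct proof, which consists of one inequality at a fixed parameter, one application of Hoeffding's lemma, and a telescoping sum. It covers the full range of parameters and improves the constants. In particular, the sampling errors are no longer divided by the Feel-Good parameter. As a corollary, for linear bandits, a sampling accuracy of $T^{-1/2}$ instead of $T^{-1}$ suffices for regret $\tilde{\mathcal O}(d\sqrt T)$.

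## 1 Introduction

In a contextual bandit, an agent repeatedly sees a context, takes an action, and learns the reward of that action only. Thompson sampling (Thompson 1933) draws a reward model from a posterior distribution and acts greedily for it. For linear models in dimension $d$ and horizon $T$, its classical regret bound is $\tilde{\mathcal O}(d^{3/2}\sqrt T)$ (Agrawal and Goyal 2013). Feel-Good Thompson sampling (Zhang 2022) adds to the log-likelihood a bonus for models that promise a large reward, and reaches $\tilde{\mathcal O}(d\sqrt T)$.

The resulting posterior can rarely be sampled exactly. Huix, Zhang, and Durmus (2023), hereafter HZD, therefore smooth the bonus and use Markov chain Monte Carlo. They call the method MCMC-sFG-TS. Their main result, Theorem 1, bounds its regret for an arbitrary model, prior and sampler, and their other regret bounds are derived from it.

Their proof follows Zhang's. It splits the regret into a prediction error and a bonus, and bounds the first by a decoupled squared error. It then converts each posterior mean into an exponential moment, and reunites the two moments by Hölder's inequality. We show that the loss and the bonus need never be separated. For a fixed parameter, the loss at its own greedy action already cancels all of its bonus above a certain level. That level depends only on the action, is bounded, and has an average close to the agent's expected reward.

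**Organization of the paper and contributions.** Section 2 sets up the problem. Section 3 contains the following results.

- We prove Theorem 1 of HZD at full strength. Beyond Jensen's inequality, the only outside tool is Hoeffding's lemma, which HZD also use.
- The same proof replaces their coefficient $\mathrm C_2+\mathrm C_3/\lambda$ of the sampling errors by a constant, where $\lambda$ is the weight of the bonus. This constant cannot be lowered in general.
- We deduce regret bounds for general and linear models. In the linear case the sampler may be less accurate by a factor $\sqrt T$.

**Notation.** We write $[T]=\{1,\dots,T\}$ and $z_+=\max(z,0)$. As in HZD, $\|\mu-\nu\|_{\rm TV}=\sup_{|F|\le1}|\int F\,\mathrm d\mu-\int F\,\mathrm d\nu|$, which lies in $[0,2]$. All functions are measurable, and ties are broken by a fixed measurable rule.

## 2 Contextual bandits and Feel-Good Thompson sampling

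**Contextual bandit process.** Each context $x\in\mathsf X$ has a nonempty set $\mathcal A(x)$ of at most $K$ actions. Let $\mathrm D_{t-1}=\{(x_s,a_s,r_s)\}_{s<t}$. Round $t\in[T]$ proceeds as follows.

- A context $x_t$ is revealed. It may depend on the past.
- The agent picks $a_t\in\mathcal A(x_t)$.
- Conditionally on everything so far, the reward $r_t$ has law $\mathrm R(\cdot|x_t,a_t)$.

Let $f(x,a)$ be the mean of $\mathrm R(\cdot|x,a)$ and $f_\star(x)=\max_{a\in\mathcal A(x)}f(x,a)$. The regret is
$$
\mathrm{REG}_t=f_\star(x_t)-f(x_t,a_t),\qquad \mathrm{CREG}=\sum_{t=1}^T\mathbb E[\mathrm{REG}_t].
$$

**The smoothed posterior.** Fix a prior $\mathrm p_0$ on $\mathbb R^d$ and a real-valued model $g(\theta,x,a)$, which may be unbounded and misspecified. Let $a^\theta(x)$ maximize $g(\theta,x,\cdot)$ over $\mathcal A(x)$, and let $g_\star(\theta,x)$ be the maximum. For $b\ge0$ and $\varsigma>0$, the bonus of HZD is
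$$
h(\theta,x)=b-\phi_\varsigma\big(b-g_\star(\theta,x)\big),\qquad \phi_\varsigma(z)=\varsigma^{-1}\log(1+\mathrm e^{\varsigma z}).
$$
Since $\phi_\varsigma(z)\ge z_+$,
$$
h(\theta,x)\le\min\{b,\,g_\star(\theta,x)\}. \tag{2.1}
$$
The main proof uses no other property of $h$, so it also covers Zhang's unsmoothed bonus. For $\eta,\lambda>0$, the posterior at round $t$ is
$$
\mu_t(\mathrm d\theta)\propto\exp\Big(\sum_{s<t}\big[-\eta(g(\theta,x_s,a_s)-r_s)^2+\lambda h(\theta,x_s)\big]\Big)\,\mathrm p_0(\mathrm d\theta).
$$
It is well defined because the exponent is bounded above.

**MCMC-sFG-TS.** At round $t$, the agent runs a Markov chain targeting $\mu_t$, extracts a parameter $\theta_t$, and plays $a_t=a^{\theta_t}(x_t)$. Let $\hat\mu_t$ be the law of $\theta_t$ given $(\mathrm D_{t-1},x_t)$, and set
$$
\delta_t=\|\hat\mu_t-\mu_t\|_{\rm TV}.
$$
In HZD the chain uses only $\mathrm D_{t-1}$ and fresh randomness, so $\hat\mu_t$ is also the law given $\mathrm D_{t-1}$. We assume nothing about the sampler.

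**Related Works.** The decomposition and decoupling scheme described in the introduction is due to (Zhang 2022). It was developed into frameworks for optimistic estimation by (Foster, Golowich, et al. 2023) and for information-directed sampling by (Neu, Papini, and Schwartz 2024). Approximate Feel-Good sampling in reinforcement learning is treated in (Ishfaq et al. 2024), where the weight of the sampling error grows with the episode index.

The closest recent analysis is (Li, Zhao, and Gu 2026), which gives high-probability bounds for exact sampling and bounded realizable models. Like ours, it bounds the conditional mean of a ratio of successive normalizing constants. Its bound is in terms of posterior means of the squared error and the bonus, so the regret decomposition and the decoupling inequality are still needed afterwards.

Our elementary ingredients are known. The log-partition potential and the sub-Gaussian integration of the noise are as in (Zhang 2022). Keeping only the error at a parameter's own greedy action goes back to (Russo and Van Roy 2016). Completing a square against an action probability appears in (Foster and Rakhlin 2020) and in (Zhang 2022, Lemma 1). Bonuses inversely proportional to that probability appear in EXP3.P (Auer et al. 2002). Our contribution is to do this algebra inside the exponential, before integrating over the parameter, which makes the remaining steps of the earlier proofs unnecessary.

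## 3 Main results

### 3.1 Analysis of MCMC-sFG-TS

**H 1.** *There are $c,b_f>0$ such that, for all $x\in\mathsf X$, $a\in\mathcal A(x)$ and $\rho\in\mathbb R$,*
$$
|f(x,a)|\le b_f,\qquad \log\int\mathrm e^{\rho(r-f(x,a))}\,\mathrm R(\mathrm dr|x,a)\le c\rho^2 .
$$

This is the sub-Gaussian assumption of HZD. They print it for $\rho>0$ but use both signs in their Lemma 10. Section A.3 shows that their theorem needs both signs.

Define the centered loss
$$
\Delta\ell_t(\theta)=\eta\big[(g(\theta,x_t,a_t)-r_t)^2-(f(x_t,a_t)-r_t)^2\big]-\lambda\big[h(\theta,x_t)-f_\star(x_t)\big],
$$
and let
$$
W_t=\int\exp\Big(-\sum_{s\le t}\Delta\ell_s\Big)\mathrm{dp}_0,\qquad Z_T=\mathbb E[\log W_T].
$$
We use the constants
$$
B=b+b_f,\qquad \alpha=\eta(1-4c\eta),\qquad \beta=(1-\mathrm e^{-\alpha B^2})/B^2 .
$$

**Theorem 1.** *Assume H 1. Let $\lambda,\varsigma>0$, $b\ge0$ and $0<\eta<1/(4c)$. Then*
$$
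\mathrm{CREG}\le\frac{\lambda KT}{4\beta}+\frac{B^2}{8}\lambda T-\frac{Z_T}{\lambda}+\frac B2\sum_{t=1}^T\mathbb E[\delta_t]. \tag{3.1}
$$
*The first term is at most $\lambda KT/(\eta\epsilon)$ whenever $\epsilon\in(0,1)$ and*
$$
\eta\le 3/(16c),\qquad 3\alpha B^2/4\le1-\epsilon. \tag{3.2}
$$

Every $\eta$ allowed by HZD satisfies (3.2). Indeed, put $D=1/(64c^2)-(1-\epsilon)/(3cB^2)$. Their condition (A.3) requires $\eta\le3/(16c)$, and also $\eta\le1/(8c)-\sqrt D$ when $D>0$. In all cases $(1/(8c)-\eta)^2\ge D$, which expands to the second inequality of (3.2).

Theorem 1 therefore gives their bound
$$
\mathrm{CREG}\le\frac{\lambda}{\eta\epsilon}KT+\mathrm C_1\lambda T-\frac{Z_T}{\lambda}+\Big(\mathrm C_2+\frac{\mathrm C_3}{\lambda}\Big)\sum_{t}\mathbb E[\delta_t]
$$
with $(\mathrm C_1,\mathrm C_2,\mathrm C_3)=(B^2/8,\,B/2,\,0)$ in place of their $(3B^2/2,\,B,\,B^2/4)$.

*Proof.* Fix $t$. Write $\mathbb E_t$ for the expectation given $(\mathrm D_{t-1},x_t)$, and drop $x_t$ from the notation. Let $q(a)=\hat\mu_t\{\theta:a^\theta=a\}$ be the conditional probability of playing $a$, and define
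$$
U(a)=\min\Big\{b,\ f(a)+\frac{\lambda}{4\beta q(a)}\Big\}\in[-b_f,b],
$$
with $U(a)=b$ if $q(a)=0$.

(A) **One parameter.** Fix $\theta$, and put $i=a^\theta$ and $u=(h(\theta)-f(i))_+$. By (2.1), $u\le|g(\theta,i)-f(i)|$ and $u\le B$. On $[0,B^2]$, the convex function $z\mapsto\mathrm e^{-\alpha z}$ lies below its chord $1-\beta z$. Hence
$$
\mathrm e^{-\alpha(g(\theta,i)-f(i))^2}\le\mathrm e^{-\alpha u^2}\le1-\beta u^2. \tag{3.3}
$$
With $v=g(\theta,a_t)-f(a_t)$, expanding the squares gives
$$
-\Delta\ell_t(\theta)=2\eta v\,(r_t-f(a_t))-\eta v^2+\lambda(h(\theta)-f_\star).
$$
We integrate over $r_t$ using H 1 with $\rho=2\eta v$, and then over $a_t$:
$$
\begin{aligned}
\mathbb E_t\big[\mathrm e^{-\Delta\ell_t(\theta)}\big]
&\le\mathrm e^{\lambda(h(\theta)-f_\star)}\sum_a q(a)\,\mathrm e^{-\alpha(g(\theta,a)-f(a))^2}\\
&\le\mathrm e^{\lambda(h(\theta)-f_\star)}\big(1-\beta q(i)u^2\big)\\
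&\le\mathrm e^{\lambda(h(\theta)-f_\star)-\beta q(i)u^2}
\ \le\ \mathrm e^{\lambda(U(i)-f_\star)}.
\end{aligned} \tag{3.4}
$$
The second inequality uses (3.3) for $a=i$ and bounds the other exponentials by $1$. The last one holds because $h(\theta)\le b$ and, if $q(i)>0$,
$$
\lambda h(\theta)-\beta q(i)u^2\le\lambda f(i)+\lambda u-\beta q(i)u^2\le\lambda f(i)+\frac{\lambda^2}{4\beta q(i)}.
$$

(B) **One round.** The centering terms in $\Delta\ell_s$ do not depend on $\theta$, so $W_t/W_{t-1}=\int\mathrm e^{-\Delta\ell_t}\,\mathrm d\mu_t$. Hoeffding's lemma (Hoeffding 1963) states that $\log\mathbb E[\mathrm e^{\lambda Y}]\le\lambda\mathbb E[Y]+\lambda^2B^2/8$ when $Y$ takes values in an interval of length $B$. Integrating (3.4) against $\mu_t$ and applying this lemma, we get
$$
\log\mathbb E_t\Big[\frac{W_t}{W_{t-1}}\Big]\le\lambda\Big(\int U(a^\theta)\,\mu_t(\mathrm d\theta)-f_\star\Big)+\frac{\lambda^2B^2}{8}. \tag{3.5}
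$$
Since $U$ stays within $B/2$ of a constant, replacing $\mu_t$ by $\hat\mu_t$ costs at most $B\delta_t/2$. Thus
$$
\int U(a^\theta)\,\mu_t(\mathrm d\theta)\le\sum_aq(a)U(a)+\frac{B\delta_t}2\le\mathbb E_t[f(a_t)]+\frac{\lambda K}{4\beta}+\frac{B\delta_t}2. \tag{3.6}
$$

(C) **Cumulative regret.** By Jensen's inequality, (3.5) and (3.6),
$$
\mathbb E[\mathrm{REG}_t]+\frac1\lambda\,\mathbb E\Big[\log\frac{W_t}{W_{t-1}}\Big]\le\frac{\lambda K}{4\beta}+\frac{\lambda B^2}{8}+\frac B2\,\mathbb E[\delta_t].
$$
The ratios are integrable by (3.5), so the expected logarithms exist in $[-\infty,\infty)$ and may be added. Summing over $t$, with $W_0=1$, gives (3.1).

Finally, under (3.2), the inequality $1-\mathrm e^{-z}\ge z-z^2/2$ for $z\ge0$ yields $\beta\ge\alpha(1-\alpha B^2/2)\ge\alpha\epsilon\ge\eta\epsilon/4$. ∎

**Remark (comparison of the proofs).** The table shows what becomes of each step of HZD.

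| Step in HZD | In the proof above |
|---|---|
| Clipped model and regret decomposition (Lemma 6) | Not needed |
| Decoupling of parameter and action (Lemma 7) | A scalar square completed in (A), and $\sum_a q(a)/q(a)\le K$ |
| Two exponential moment bounds, each with a change of measure (Lemmas 8, 9) | The chord (3.3), one moment bound and one change of measure |
| Hölder's inequality and integration of the noise (Lemma 10) | Integration of the noise only |
| Telescoping (Lemma 11) | Retained |
| Control of the constants (Lemmas 12–14) | The check of (3.2) and the last line of the proof |

The term $\mathrm C_3/\lambda$ arises in HZD from changing measure in a squared error whose weight is of order $1/\lambda$. Here the squared error has been eliminated before the measure is changed.

**Remark (the coefficient $B/2$ is sharp).** Take $b=b_f$, one context, and two actions with deterministic rewards $\pm b_f$. Let $g(\theta,\cdot)=f$, except at one $\mathrm p_0$-null point $\theta^\circ$ where $g(\theta^\circ,\cdot)=-f$. Let the sampler return $\theta^\circ$ with probability $\delta/2$, and an exact sample otherwise. Then $\delta_t=\delta$ and $\mathrm{CREG}=B\delta T/2$. Moreover $-Z_T/\lambda=T\log(2)/\varsigma$, so the other terms of (3.1) vanish as $\lambda\to0$ and $\varsigma\to\infty$.

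### 3.2 Regret Bounds for General Models

As in (Zhang 2022) and HZD, the term $Z_T$ is controlled by the prior mass of accurate models.

**Corollary 2.** *In the setting of Theorem 1, let $\Theta\subset\mathbb R^d$ satisfy $\mathrm p_0(\Theta)>0$. Suppose that $|g(\theta,x,a)-f(x,a)|\le\zeta$ for all $\theta\in\Theta$, $x\in\mathsf X$ and $a\in\mathcal A(x)$. Then*
$$
\mathrm{CREG}\le\lambda T\Big(\frac K{4\beta}+\frac{B^2}8\Big)+\frac{\eta\zeta^2T-\log\mathrm p_0(\Theta)}{\lambda}+T\big(\zeta+\phi_\varsigma(b_f-b)\big)+\frac B2\sum_{t=1}^T\mathbb E[\delta_t].
$$

The proof is in Section A.1.

### 3.3 Linear Bandits

**Corollary 3.** *In the setting of Theorem 1, let $g(\theta,x,a)=\langle\varphi(x,a),\theta\rangle$ with $\|\varphi(x,a)\|^2\le M$, and let $f=g(\theta_*,\cdot,\cdot)$. Suppose that $K\le d$, $b\ge b_f$, $\varsigma=\sqrt T$ and $\mathrm p_0=\mathrm N(0,m_0^{-1}\mathrm I_d)$. Then*
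$$
\mathrm{CREG}\le\lambda T\Big(\frac d{4\beta}+\frac{B^2}8\Big)+\frac\Lambda\lambda+(\sqrt M+\log2)\sqrt T+\frac B2\sum_{t=1}^T\mathbb E[\delta_t],
$$
*where*
$$
\Lambda=\frac d2\log\frac{\pi dT}{2m_0}+\frac{m_0}2(\|\theta_*\|+1)^2+\eta M .
$$
*In particular, let $T\ge2$, $\lambda=\sqrt{\eta\log(dT)/T}$ and $\mathbb E[\delta_t]\le T^{-1/2}$ for all $t$. Then $\mathrm{CREG}=\mathcal O(d\sqrt{T\log(dT)})$, with a constant depending only on $\eta,c,B,M,m_0$ and $\|\theta_*\|$.*

The proof is in Section A.2.

**Remark.** HZD obtain regret $\tilde{\mathcal O}(d\sqrt T)$ by running the sampler to accuracy $1/T$. Suppose that a sampler reaches accuracy $\delta$ in $\tilde{\mathcal O}(d/\delta^2)$ steps, each costing $\mathcal O(T)$ data evaluations. This is their accounting for Langevin Monte Carlo, up to conditioning factors. Corollary 3 then lowers the total cost from $\tilde{\mathcal O}(dT^4)$ to $\tilde{\mathcal O}(dT^3)$. The mixing rate is a hypothesis of this remark, and none of our proofs uses it.

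## 4 Conclusion

The regret bound for MCMC-sFG-TS follows from the pointwise inequality (3.4), which replaces the loss and the bonus of a parameter by one bounded function of its greedy action. This shortens the proof and shows that sampling errors enter the regret with a constant weight. Like the theorem of HZD, our argument concerns finite action sets. It does not replace the decoupling coefficient in the infinite-action results of (Zhang 2022).

## A Postponed Proofs

Nothing in this appendix is used in the proof of Theorem 1.

### A.1 Proof of Corollary 2

Let $\nu=\mathrm p_0(\cdot\,|\,\Theta)$. Restricting the integral defining $W_T$ to $\Theta$ and applying Jensen's inequality gives
$$
-\log W_T\le-\log\mathrm p_0(\Theta)+\sum_{t=1}^T\int\Delta\ell_t\,\mathrm d\nu .
$$
Fix $\theta\in\Theta$. The map $y\mapsto b-\phi_\varsigma(b-y)=y-\phi_\varsigma(y-b)$ is $1$-Lipschitz, and $|g_\star(\theta,x)-f_\star(x)|\le\zeta$. Hence
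$$
f_\star(x)-h(\theta,x)\le\zeta+\phi_\varsigma(f_\star(x)-b)\le\zeta+\phi_\varsigma(b_f-b).
$$
In the expansion of $\Delta\ell_t(\theta)$ in step (A), the noise term has mean zero. Therefore
$$
\mathbb E[\Delta\ell_t(\theta)]\le\eta\zeta^2+\lambda\big(\zeta+\phi_\varsigma(b_f-b)\big).
$$
On $\Theta$, $|\Delta\ell_t|$ is at most a constant times $1+|r_t-f(x_t,a_t)|$, so Fubini's theorem applies. It gives
$$
-Z_T\le-\log\mathrm p_0(\Theta)+\eta\zeta^2T+\lambda T\big(\zeta+\phi_\varsigma(b_f-b)\big),
$$
and we substitute this into (3.1). ∎

### A.2 Proof of Corollary 3

Let $\Theta$ be the cube with center $\theta_*$ and side $2/\sqrt{dT}$. On $\Theta$ we have $\|\theta-\theta_*\|\le T^{-1/2}\le1$. We may thus take $\zeta=\sqrt{M/T}$, and
$$
\mathrm p_0(\Theta)\ge\Big(\frac2{\sqrt{dT}}\Big)^d\Big(\frac{m_0}{2\pi}\Big)^{d/2}\mathrm e^{-m_0(\|\theta_*\|+1)^2/2}.
$$
Hence $\eta\zeta^2T-\log\mathrm p_0(\Theta)\le\Lambda$. Also $\phi_\varsigma(b_f-b)\le\phi_\varsigma(0)=\log(2)/\sqrt T$. Corollary 2 now gives the first bound, and the second follows by substitution. ∎

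### A.3 Both signs are needed in H 1

We show that the bound of HZD can fail, whatever its constants, if H 1 is imposed only for $\rho>0$.

Take $T=K=1$ and exact sampling, so that the regret and the sampling error vanish. For $N\ge1$, let the reward $r$ equal $-N$ with probability $p=1/(1+N^2)$, and $1/N$ otherwise. Then $f=0$, $\mathbb E[r^2]=1$ and $r\le1$.

For $0<\rho\le1$, the inequality $\mathrm e^z\le1+z+z^2$ for $z\le1$ gives $\mathbb E[\mathrm e^{\rho r}]\le\mathrm e^{\rho^2}$. For $\rho\ge1$, the same bound follows from $r\le1$. So the one-sided condition holds with $c=1$ for every $N$.

Take $b=b_f=1$ and fix any admissible $\epsilon$ and $\eta$. Let $g=-N$ on a set of prior mass $w=1-\mathrm e^{-\eta/2}$, and $g=0$ elsewhere. At $\lambda=0$ we have $W_1=1-w+w\,\mathrm e^{-\eta N^2-2\eta Nr}$, so
$$
Z_1\ge p\,(\eta N^2+\log w)+(1-p)\log(1-w)\xrightarrow[N\to\infty]{}\eta/2 .
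$$
Fix $N$ such that $Z_1>0$ at $\lambda=0$. Since $Z_1$ is continuous in $\lambda$, we get $-Z_1/\lambda\to-\infty$ as $\lambda\downarrow0$. The claimed upper bound is then negative for small $\lambda$, while the regret is zero. ∎
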